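# How Fast Do Bandit Players Agree? Finite-Time Bounds for Neutral, Competing and Cooperating Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Several Bayesian players face the same bandit. They see each other's arms but not each other's rewards. Rothschild (1974) asked whether such players end up on the same arm, and the known answers are asymptotic. We give finite-time answers that hold for every prior and every Nash equilibrium. For neutral or mildly competing players with discount factor $\beta$, the expected squared gap between the means of their arms, summed over all rounds, is at most $2/(1-\beta)$. This holds for any set of arms and on directed networks. The resulting time to $\varepsilon$-agreement, $O(1/((1-\beta)\varepsilon^2))$, is optimal in each parameter. Zero-sum competition behaves differently. With $K$ arms and finitely many outcomes, two zero-sum players agree within $O(K/\varepsilon^4)$ rounds for fixed $\beta$, and the linear dependence on $K$ is necessary. With two arms the rate improves to $O(1/\varepsilon^2)$.

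## 1 Introduction

Learners who face the same unknown environment can often watch what others do without seeing how well it works. Two standard examples are the following.

- **Pricing.** Stores experiment with prices under the same unknown demand. Prices are public and sales are private.
- **Product design.** Firms try out designs on a common market. Each sees what its rivals release, and each may care about outperforming them.

Rothschild (1974) showed that a single discounted learner can stay on an inferior arm forever. He asked whether learners who observe one another at least settle on the *same* arm. Aoyagi (1998, 2011) proved this for neutral players and two arms whose means differ by a fixed margin. Rosenberg, Solan and Vieille (2009) proved consensus theorems for general games in which players affect each other only through information. Brânzei and Peres (2021) gave each of two players the utility "own reward plus $\lambda$ times the other's reward". For one safe and one risky arm, they proved that neutral ($\lambda=0$) and zero-sum ($\lambda=-1$) players settle on the same arm.

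These theorems leave open **how long agreement takes**. To our knowledge, no bound uniform over priors and equilibria was known, even for two neutral players and two arms. This paper makes the following contributions.

- For $-\beta\le\lambda\le0$, the total squared disagreement is at most $2/(1-\beta)$. There may be any number of players and infinitely many, arbitrarily dependent, arms. The same bound holds for optimally cooperating players.
- For zero-sum players, we bound the disagreement for any number $K$ of risky arms. We also give a tail bound on the number of rounds in which the players differ or switch.
- Lower bounds show that the first result has the right order in $\varepsilon$ and in $\beta$, and that the second has the right order in $K$.

The table lists the times to $\varepsilon$-agreement, with $q$ the number of possible outcomes of a pull.

| Setting | Upper bound | Lower bound |
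|---|---|---|
| $-\beta\le\lambda\le0$, any arms | $O\big(\frac1{(1-\beta)\varepsilon^2}\big)$ | $\Omega(\varepsilon^{-2})$; also $\Omega\big(\frac1{1-\beta}\big)$ at $\lambda=0$ |
| $\lambda=-1$, $K$ arms | $O\big(\frac{Kq}{(1-\beta)^2\varepsilon^4}\big)$ | $\Omega(K)$ |
| $\lambda=-1$, two arms | $O\big(\frac{q}{(1-\beta)^2\varepsilon^2}\big)$ | none claimed |

## 2 Problem Formulation

### 2.1 Bayesian Bandit

A random state $\omega$ is drawn from a common prior. For each arm $k$, it determines a law $\nu_k$ on a set of outcomes. An outcome $o$ pays a reward $r(o)\in[0,1]$, and $\theta_k$ is the mean reward under $\nu_k$. Arms and outcomes lie in standard Borel spaces, and all maps are measurable. When these sets are finite, their sizes are $K\ge2$ and $q$.

### 2.2 The Game

**Players and observations.** There are $n$ players. Each may start with a private signal, which is a function of $\omega$. In round $t=0,1,\dots$, all players pull simultaneously. Player $u$ pulls $A^u_t$ and privately receives a fresh draw from $\nu_{A_t^u}$. She then sees the arms pulled by a fixed nonempty set of other players. We write $\theta^u_t=\theta_{A^u_t}$.

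A strategy maps a player's signal, private random seed and observed history to an arm. It is defined at every history.

**Utilities.** Fix $\beta\in(0,1)$ and let
$$\Gamma^u_t=(1-\beta)\sum_{s\ge0}\beta^s\,\mathbb E\,\theta^u_{t+s}.$$
Let $P$ be a stochastic matrix with $P_{uv}>0$ only if $u$ observes $v$, and let $\pi$ be a stationary distribution of $P$. Define
$$U^u_t=\Gamma^u_t+\lambda\sum_vP_{uv}\Gamma^v_t .$$
Player $u$ maximizes $U_0^u$. In a Nash equilibrium, no deviation that starts in round $t$ can increase $U^u_t$, since it leaves the earlier rounds unchanged. A strategy profile is *team-optimal* if it maximizes $\sum_u\pi_u\Gamma_0^u$.

With two players we call them Alice and Bob, write their arms as $A_t$ and $B_t$, and have $\pi=(\frac12,\frac12)$. The model of Brânzei and Peres is the case of two players, Bernoulli arms ($q=2$) and no initial signals.

### 2.3 Measures of Agreement

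The *disagreement* and the *switching* in round $t$ are
$$D_t=\sum_{u,v}\pi_uP_{uv}\,\mathbb E(\theta_t^u-\theta^v_t)^2,\qquad S_t=\sum_u\pi_u\,\mathbb E(\theta^u_{t+1}-\theta^u_t)^2 .$$
The *agreement time* $T(\varepsilon)$ is the least $T\ge1$ such that $\frac1{T'}\sum_{t<T'}D_t\le\varepsilon^2$ for all $T'\ge T$.

For two players, define
$$Z_t=(\theta_{A_t}-\theta_{B_t})^2+(\theta_{A_t}-\theta_{A_{t+1}})^2+(\theta_{B_t}-\theta_{B_{t+1}})^2,$$
so that $\mathbb EZ_t=D_t+2S_t$. Round $t$ is *unsettled* if $A_t,B_t,A_{t+1},B_{t+1}$ are not all equal. Let $I_t$ be the indicator of this event, and let $M=\sum_tI_t$. The players settle on the same arm exactly when $M<\infty$.

With finitely many arms, let $R=\max_{k,l}|\theta_k-\theta_l|$ and $\Delta=\min_{k\ne l}|\theta_k-\theta_l|$. Then
$$Z_t\ge\Delta^2I_t. \tag{1}$$

## 3 Lower Bound Analysis

The first theorem shows how the agreement time must depend on accuracy and patience.

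**Theorem 1.**

(a) For every $\beta$, every $\lambda$ and every $\varepsilon\in(0,1/4]$, some two-player instance has a Nash equilibrium with $|\theta_{A_t}-\theta_{B_t}|=\varepsilon$ in each of the first $\lfloor1/(4\varepsilon^2)\rfloor$ rounds.

(b) For $\lambda=0$ and $\beta\ge2/3$, some two-player instance has a Nash equilibrium with $|\theta_{A_t}-\theta_{B_t}|=1/4$ in each of the first $N$ rounds, where $N\ge1/(2(1-\beta))$.

Zero-sum players face a further obstacle.

**Theorem 2.** Let $\lambda=-1$. For every $\beta$ and $N\ge1$, some two-player instance with $K=8N+3$ and $q=9$ has a Nash equilibrium in which
$$|\theta_{A_t}-\theta_{B_t}|\ge\beta^2(1-\beta)^2/7$$
in at least $N$ of the first $3N$ rounds. Hence $T(\varepsilon)=\Omega(K)$ for $\varepsilon\le\beta^2(1-\beta)^2/14$.

In this equilibrium Alice keeps paying for information that would let her reach a very good arm first. Bob keeps paying for information that would let him arrive at the same time. Neither ever uses what was bought. Both theorems are proved in Appendix A.

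## 4 Test Deviations

### 4.1 Challenges

Equilibria of this game have no known explicit form. We therefore bound them through specific deviations, none of which can be profitable. There are three difficulties.

First, a player may not know whose arm is better. A bound that is free of $K$ cannot wait for her to estimate the arms.

Second, when $\lambda<0$, a deviation provokes a reaction that enters the deviator's utility. We have no control over that reaction.

Third, when $\lambda=-1$, using information reveals it to an opponent. The revelation may cost more than the information earns.

### 4.2 Deviation Design

**Reward-weighted imitation.** A player who has just pulled arm $i$ compares it with an arm $j$. She selects $i$ with probability equal to the reward she just received, and $j$ otherwise. This is a proportional imitation rule in the sense of Schlag (1998). It needs only one sample.

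**Hedged commitment.** Let $\ell=-\lambda\in[0,\beta]$. Having selected an arm $k$, player $u$ pulls it once. In each later round she uses fresh coins. With probability $(\ell/\beta)P_{uv}$ she repeats the previous arm of player $v$, and with probability $1-\ell/\beta$ she pulls $k$. The copying cancels the other players' rewards from her utility exactly.

This randomizes the copying strategy of Brânzei and Peres (2021). Like the strategies of Press and Dyson (2012), it enforces a linear relation between payoffs.

**Paired deviations.** At $\lambda=-1$, hedging would require copying with probability $1/\beta>1$. Instead we construct one deviation for each player so that both lead to nearly the same continuation play.

- Alice pulls $i$ with probability close to $\theta_i$, and $j$ otherwise. She then continues as if she had followed her strategy and had seen Bob pull $i$.
- Bob pulls $i$ and uses the reward to simulate Alice's random choice. He then continues as if he had followed his strategy and had seen that choice.

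Each deviator replaces the outcome she missed by a draw from an empirical distribution. Because the game is zero-sum, the unknown continuation payoff cancels between the two equilibrium inequalities.

## 5 Agreement Analysis

**Theorem 3.** Consider a Nash equilibrium with $-\beta\le\lambda\le0$, or a team-optimal profile. For every instance and any number of players,
$$\sum_{t\ge0}D_t\le\frac2{1-\beta},\qquad\sum_{t\ge0}S_t\le\frac5{1-\beta}.$$
In particular, $T(\varepsilon)\le\lceil2/((1-\beta)\varepsilon^2)\rceil$.

For two players and finitely many arms, (1) then gives $\mathbb E[\Delta^2M]\le12/(1-\beta)$. For neutral players the bound is also local, in that it does not depend on the rest of the network.

**Corollary 1.** Consider a Nash equilibrium with $\lambda=0$. If $u$ and $v$ lie on a directed observation cycle of length $L$, then
$$\sum_{t\ge0}\mathbb E(\theta_t^u-\theta_t^v)^2\le\frac{2L^2}{1-\beta}.$$
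If they observe each other, the sum is at most $2/(1-\beta)$.

The next theorem covers zero-sum play. We set $R/\Delta=1$ when $R=0$.

**Theorem 4.** There is a universal constant $C$ such that the following hold in every two-player Nash equilibrium with $\lambda=-1$, $K$ arms and $q$ outcomes.

(a) For every $T\ge1$,
$$\sum_{t<T}\mathbb EZ_t\le\frac{C\sqrt{KqT}}{1-\beta}.$$

(b) For every integer $m\ge1$ and every $\varepsilon>0$,
$$\mathbb P(M\ge m,\ \Delta\ge\varepsilon)\le\frac{C}{(1-\beta)\varepsilon^2}\sqrt{\frac{Kq}m}.$$

(c) Over the infinite horizon,
$$\sum_{t\ge0}\mathbb EZ_t\le\frac{CKq}{(1-\beta)^2}\,\mathbb E\big[(R/\Delta)^2\big].$$

Part (b) is a quantitative answer to Rothschild's question for competing players. It implies that $M$ is finite almost surely when the means are distinct. Parts (a) and (c) give the agreement times, since $R=\Delta$ for two arms.

**Corollary 2.** For zero-sum players, $T(\varepsilon)=O\big(Kq/((1-\beta)^2\varepsilon^4)\big)$ for $\varepsilon\le1$. If $K=2$, then $T(\varepsilon)=O\big(q/((1-\beta)^2\varepsilon^2)\big)$ and $\mathbb E[\Delta^2M]=O\big(q/(1-\beta)^2\big)$.

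The proofs rest on four lemmas. The first two give Theorem 3 and the last two give Theorem 4. All proofs are in Appendix B.

### 5.1 Gain from Imitation

**Lemma 1.** Let $i=A_t^u$. Let $j$ be an arm determined by independent coins and by the pulls that $u$ makes or sees in rounds $0,\dots,t$. If $k$ is selected by reward-weighted imitation, then
$$\mathbb E\theta_k=\mathbb E\theta_j+\tfrac12\mathbb E(\theta_i-\theta_j)^2+\tfrac12\mathbb E(\theta_i^2-\theta_j^2).$$

### 5.2 Value of Commitment

Let $G_t=\sum_u\pi_u\Gamma_t^u\in[0,1]$.

**Lemma 2.** Assume the setting of Theorem 3. For each player $u$, let $k_u$ be an arm that she can select at the start of round $t$. Then $G_t\ge\sum_u\pi_u\mathbb E\theta_{k_u}$.

### 5.3 Cancellation in Zero-Sum Play

Let $\hat\nu^u_t$ be the empirical distribution of the outcomes that $u$ received from arm $A^u_t$ before round $t$. If there are none, take any fixed distribution. Let $e^u_t$ be the total variation distance between $\hat\nu_t^u$ and $\nu_{A_t^u}$.

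**Lemma 3.** Assume the setting of Theorem 4. Fix rounds $t<s$ and a player $u$, and let $i=A_t^u$. Let the arm $j$ and the event $E$ be determined by the arms pulled before round $s$. Let $J$ indicate that $i,j,A_s,B_s$ are not all equal. Then
$$\mathbb E\Big[\mathbf 1_E\big(\theta_i(\theta_i-\theta_j)+\theta_i+\theta_j-\theta_{A_s}-\theta_{B_s}\big)\Big]\le\frac2{1-\beta}\,\mathbb E\Big[\mathbf 1_E\,JR\,(e^u_t+e^A_s+e^B_s)\Big].$$

### 5.4 Simulation Loss

**Lemma 4.** For each player $u$ and every $\gamma=\gamma(\omega)>0$,
$$\mathbb E\Big[\sum_{t\ge0}(e_t^u-\gamma)^+\,\Big|\,\omega\Big]\le\frac{3Kq}\gamma .$$

## 6 Discussions

Our bounds are tight only in the senses stated above. For zero-sum players we determine the order in $K$, but not the exponent of $\varepsilon$. We do not know whether $\varepsilon^{-4}$ can be replaced by $\varepsilon^{-2}$ when $K\ge3$. The loss arises in Lemma 3, where a simulated outcome is charged at the full spread $R$. Theorem 1 treats $\varepsilon$ and $\beta$ separately, and does not show that the product in Theorem 3 is necessary.

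The upper bounds apply to independent Bernoulli arms, but the lower bounds use richer instances. Their arms are dependent and their outcomes carry side information. Theorem 1 uses a continuum of arms, and Theorem 2 uses initial signals. Independent Bernoulli arms may allow faster agreement.

We make no claim for $-1<\lambda<-\beta$ beyond Theorem 1(a). For cooperating players, team-optimality cannot be weakened to Nash equilibrium: Brânzei and Peres (2021, Example 1) give an equilibrium at $\lambda=1$ in which the players never settle.

## 7 Related Works

**Differences to asymptotic consensus.** The closest works are Aoyagi (1998, 2011), Rosenberg, Solan and Vieille (2009), and Brânzei and Peres (2021). Rosenberg et al. also determine the rate at which experimentation dies out. That quantity measures a player's departure from her own myopic choice, while ours compares the true means of different players' arms. Comparing equilibrium play with imitation of a neighbor is standard in social learning (Gale and Kariv, 2003). Weighting the imitation by the reward is what turns that comparison into a rate.

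**Differences to agreement protocols.** Aaronson (2005) showed that two honest Bayesians who exchange expectations agree within $\varepsilon$, with probability $1-\delta$, after $O(1/(\delta\varepsilon^2))$ messages. Our players send no messages, choose what data to collect, and may prefer to mislead each other. Harel et al. (2021) study the speed of learning from observed actions when signals arrive regardless of the actions taken.

**Strategic experimentation.** Bolton and Harris (1999) and Keller, Rady and Cripps (2005) analyze free riding when rewards are public. With private rewards, Brânzei and Peres (2021, Theorem 2) cancel an unknown continuation value by mixing two strategies of one player at the symmetric start of the game. Lemma 3 cancels between deviations of different players, so it applies after any history.

## 8 Conclusions

Bandit players who watch each other agree in a time that can be bounded without knowing the prior or the equilibrium. For neutral, mildly competing and optimally cooperating players, that time does not depend on the number of arms. Under zero-sum competition it is linear in the number of arms in the worst case.

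## Appendix A: Proofs for the Lower Bound Analysis

### A.1 Proof of Theorem 1(a)

Let $N=\lfloor1/(4\varepsilon^2)\rfloor$ and $m_h=3/8+\varepsilon^2h$. The arms are $[0,1]\times\{+,-\}$. Put $w_0=0$. The state consists of independent uniform locations $w_1,\dots,w_N\in[0,1]$ and independent uniform signs $s_0,\dots,s_{N-1}$.

For $h<N$, arm $(w_h,\pm)$ pays a Bernoulli reward with mean $m_h\pm\varepsilon s_h/2\in[1/4,3/4]$, and its outcome also displays $w_{h+1}$. The arms $(w_N,\pm)$ pay $1$. All other arms pay $0$.

In round $t$, Alice pulls $(w_{\min(t,N)},+)$ and Bob pulls $(w_{\min(t,N)},-)$. Each reads the location from her own outcomes and ignores the other player. The gap is $\varepsilon$ for $t<N$.

A deviation does not change the other player's rewards. It therefore suffices to show that a deviator's expected reward in round $t<N$ is at most $m_t$.

By induction on $h$, the deviator almost surely does not pull at location $w_h$ before round $h$. So before round $t$ she has at most $t-h$ samples from that location. The other player's arms carry no information about $s_h$. Each sample changes the log-odds of $s_h$ by at most $4\varepsilon$, so the posterior mean of $s_h$ has absolute value at most $\tanh(2\varepsilon(t-h))\le2\varepsilon(t-h)$. Both arms at $w_h$ thus have posterior mean at most $m_h+\varepsilon^2(t-h)=m_t$. ∎

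### A.2 Proof of Theorem 1(b)

Let $N=\lfloor\log4/\log(1/\beta)\rfloor$. Then $\beta^N\ge1/4$ and $N\ge3$. Since $\log(1/\beta)\le(1-\beta)/\beta$ and $\beta\ge2/3$, we also have $N\ge1/(2(1-\beta))$.

The arms are $[0,1]$ together with a safe arm paying $1/4$. Take $w_0,\dots,w_N$ as above. For $h<N$, arm $w_h$ pays $0$ and displays $w_{h+1}$. Arm $w_N$ pays $1$, and the remaining arms in $[0,1]$ pay $0$.

Alice pulls $w_{\min(t,N)}$ in round $t$. Bob pulls the safe arm through round $N$, and afterwards repeats Alice's previous arm. The gap is $1/4$ for $t<N$.

Alice learns nothing from Bob. If she never reaches $w_N$, her payoff is at most $1/4\le\beta^N$. If she first reaches it in round $s\ge N$, she has made at least $N$ earlier pulls paying $0$. Her payoff is then at most $1/4+\beta^{s-N}(\beta^N-1/4)\le\beta^N$. Her strategy earns exactly $\beta^N$.

Bob can improve on a round only by pulling $w_N$ in round $N$. This requires pulling $w_h$ in round $h$ for every $h<N$. It gains $\frac34\beta^N$ and loses $\frac14\sum_{h<N}\beta^h\ge\frac34\beta^N$. ∎

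### A.3 Proof of Theorem 2

**The instance.** Let $L=6/(1-\beta)^2$. We use rewards in $[-L,1]$ and rescale them affinely to $[0,1]$ at the end, which preserves equilibria.

The state consists of independent uniform bits: $z$, and $u_h,v_h,x_h,\xi_h,\zeta_h$ for $0\le h<N$. Alice's signal is $(\xi_h)_h$ and Bob's is $(\zeta_h)_h$.

A *lock* is a pair of arms indexed by a bit. One arm is *right*. The other is *wrong*, pays $-L$ and displays nothing. Given the state, all outcomes are deterministic:

| Arm or lock | Right index | Reward | Displayed bit |
|---|---|---|---|
| arm $O$ | | $0$ | none |
| arm $X_h$ | | $-\beta^3$ | $u_h$ |
| lock $X_h'$ | $u_h$ | $0$ | $x_h\oplus\xi_h$ |
| lock $C_h$ | $x_h$ | $0$ | $z$ |
| arm $Y_h$ | | $-\beta^2$ | $v_h$ |
| lock $Y_h'$ | $v_h$ | $0$ | $z\oplus x_h\oplus\zeta_h$ |
| lock $F$ | $z$ | $1$ | none |

There are $8N+3$ arms and nine outcomes.

**Alice's strategy.** For $h=0,\dots,N-1$, she pulls $X_h$ in round $3h$ and the right arm of $X_h'$ in round $3h+1$. If Bob has pulled $Y_h$ by round $3h+1$, she pulls $O$ in round $3h+2$ and continues. Otherwise she pulls the right arm of $C_h$, and then the right arm of $F$ forever. After completing all $N$ stages she pulls $O$ forever.

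**Bob's strategy.** He starts with $O$. Until Alice pulls from a $C$-lock, he responds to her previous pull:

- after $X_h$, he pulls $Y_h$;
- after an arm of $X'_h$, he pulls the right arm of $Y'_h$, provided he has already pulled $Y_h$;
- in all other cases he pulls $O$.

Suppose her first pull from a $C$-lock is arm $x$ of $C_h$. If he has pulled from $Y'_h$ by that round, he next pulls arm $z\oplus x_h\oplus x$ of $F$, and stays there if it is right. If it is wrong, or if he has not pulled from $Y'_h$, he pulls $O$ forever.

On the path of play, stage $h$ consists of the pairs $(X_h,O)$, $(X'_h,Y_h)$, $(O,Y'_h)$. Both utilities are $0$. After rescaling, the gap in round $3h+1$ is $\beta^2/(1+L)\ge\beta^2(1-\beta)^2/7$. It remains to show that no pure deviation has positive utility.

**Guessing does not help.** Given her history, every new observation of a deviator reveals only values of affine functions of the state bits. Her posterior is therefore uniform on an affine subspace over $\mathbb F_2$. So a lock arm that is not surely right is wrong with probability at least $1/2$.

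Consider the first time she pulls such an arm. Her opponent receives $-L$ at most once, and only in a round after she has received $-L$ herself. All other rewards lie in $[-1,1]$. Her normalized continuation utility is thus at most $2-(1-\beta)^2L/2=-1$. Pulling $O$ forever yields at least $-1$.

We may therefore assume that a deviator pulls only lock arms that are surely right. In particular, she does not pull from a lock if some flip of state bits changes its right index without changing her observations so far.

**Alice cannot gain.** Each pull of $Y_h$ by Bob comes one round after a pull of $X_h$ by Alice, and the two discounted costs are equal. Bob has no other negative rewards. So Alice can gain only by reaching $F$ first.

Flipping $z$ and all the $\zeta_h$ shows that she reaches $F$ only after pulling from a $C$-lock. Let her first such pull be from $C_h$ in round $t$. Flipping $(x_h,\zeta_h)$ shows that she pulled from $X_h'$ before round $t$. Flipping $u_h$ shows that she pulled $X_h$ before that. Hence Bob has pulled $Y_h$ and then $Y'_h$ by round $t$. He earns $1$ from round $t+1$ onward, so Alice's utility is at most $0$.

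**Bob cannot gain.** Flipping $z$ and all the $x_h$ and $\xi_h$ shows that he pulls from neither $F$ nor a $C$-lock until he has seen Alice pull from a $C$-lock. If he pulls $Y_h$ by round $3h+1$, his discounted cost is at least Alice's cost in stage $h$. So his utility is at most $0$ if he meets every deadline.

Otherwise, let $h$ be the first stage whose deadline he misses. Flipping $v_h$ shows that he has not pulled from $Y_h'$ by round $3h+2$. Then flipping $z$ and all $(x_l,\xi_l)$ with $l\ne h$ leaves his observations through round $3h+2$ unchanged. So he does not pull from $F$ in round $3h+3$, while Alice does. Her discounted advantage $\beta^{3h+3}$ in that round covers her cost $\beta^{3h}\beta^3$ in stage $h$. Her earlier costs are matched by his, and she earns the maximum reward afterwards. His utility is again at most $0$. ∎

## Appendix B: Proofs for the Agreement Analysis

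### B.1 Proof of Lemma 1

Given $\omega$, $i$ and $j$, the reward of round $t$ has mean $\theta_i$. Hence $\mathbb E\theta_k=\mathbb E[\theta_j+\theta_i(\theta_i-\theta_j)]$. Now use $2a(a-b)=(a-b)^2+a^2-b^2$. ∎

### B.2 Proof of Lemma 2

For a team-optimal profile, compare with the profile in which every $u$ pulls $k_u$ from round $t$ onward.

For a Nash equilibrium, let $u$ alone deviate to the hedged commitment to $k=k_u$ from round $t$. Mark quantities under this deviation with a tilde. Her coins are independent of the state and the past, so for $s\ge t$,
$$\mathbb E\tilde\theta^u_{s+1}=\Big(1-\frac\ell\beta\Big)\mathbb E\theta_k+\frac\ell\beta\sum_vP_{uv}\,\mathbb E\tilde\theta^v_s .$$
Multiply by $(1-\beta)\beta^{s+1-t}$, sum over $s\ge t$, and add the term $(1-\beta)\mathbb E\theta_k$ for round $t$. This gives
$$\tilde\Gamma_t^u=(1-\ell)\,\mathbb E\theta_k+\ell\sum_vP_{uv}\tilde\Gamma_t^v .$$
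So the deviation yields exactly $(1-\ell)\mathbb E\theta_k$, and $U^u_t\ge(1-\ell)\mathbb E\theta_{k_u}$. Since $\pi P=\pi$, we have $\sum_u\pi_uU_t^u=(1-\ell)G_t$. Divide by $1-\ell>0$. ∎

### B.3 Proof of Theorem 3

Let $g_t=\sum_u\pi_u\mathbb E\theta_t^u$. From $G_t=(1-\beta)g_t+\beta G_{t+1}$ we get
$$G_{t+1}-g_t=\frac{G_{t+1}-G_t}{1-\beta}.\tag{2}$$

Let each player $u$ draw $v$ with probability $P_{uv}$ and select $k_u$ by imitation with $i=A_t^u$ and $j=A_t^v$. Average Lemma 1 with weights $\pi_u$. By stationarity, the first term averages to $g_t$ and the last term averages to $0$. Lemma 2 in round $t+1$ gives
$$G_{t+1}\ge g_t+D_t/2 .$$
By (2), $\sum_{t<T}D_t\le2(G_T-G_0)/(1-\beta)\le2/(1-\beta)$.

For switching, take $i=A_{t+1}^u$ and $j=A^u_t$. Let $Q_t=\sum_u\pi_u\mathbb E(\theta^u_t)^2\in[0,1]$. Lemma 1, with Lemma 2 in round $t+2$, gives
$$G_{t+2}\ge g_t+S_t/2+(Q_{t+1}-Q_t)/2 .$$
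Write $G_{t+2}-g_t=(G_{t+2}-G_{t+1})+(G_{t+1}-g_t)$ and sum using (2). The result is $\sum_tS_t\le2+2/(1-\beta)+1\le5/(1-\beta)$. ∎

### B.4 Proof of Corollary 1

At $\lambda=0$ the game does not depend on $P$. Choose $P$ to move one step along the cycle, with the other rows arbitrary, and let $\pi$ be uniform on the cycle. By Theorem 3, the expected squared gaps, summed over the cycle's edges and over time, total at most $2L/(1-\beta)$. The Cauchy–Schwarz inequality along the cycle gives the first claim. For $L=2$, $D_t$ equals $\mathbb E(\theta^u_t-\theta_t^v)^2$. ∎

### B.5 Proof of Lemma 3

By symmetry, let $u$ be Alice. Condition on $\omega$, both seeds, and all pulls and outcomes before round $s$. This fixes $E$, $i$, $j$, the prescribed arms $a=A_s$ and $b=B_s$, and the distributions $\hat\nu^A_t,\hat\nu_s^A,\hat\nu_s^B$.

For outcomes $x,y$ and an arm $k$, consider the following play from round $s+1$ onward.

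- Alice follows her equilibrium strategy as if, in round $s$, she had pulled $a$, received $x$ and seen Bob pull $i$.
- Bob follows his equilibrium strategy as if, in round $s$, he had pulled $b$, received $y$ and seen Alice pull $k$.

Let $w(x,y,k)$ be the conditional expectation of $(1-\beta)\sum_{h\ge0}\beta^h(\theta_{A_{s+1+h}}-\theta_{B_{s+1+h}})$ under this play. Then $|w|\le R$.

Let $\mu$ be the law under which $x\sim\nu_a$, $y\sim\nu_b$ and $k$ are independent, with $k=i$ with probability $\theta_i$ and $k=j$ otherwise. Put $\bar w=\mathbb E_\mu w$.

Both deviations below start in round $s$, and only on $E$.

**Alice's deviation.** Let $\hat\theta$ be the mean reward under $\hat\nu_t^A$, so $|\hat\theta-\theta_i|\le e_t^A$. She pulls $k=i$ with probability $\hat\theta$, and $k=j$ otherwise. If $i=j=a$, she lets $x$ be her actual outcome. Otherwise she draws $x\sim\hat\nu_s^A$ independently. She then continues as in the definition of $w$.

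Bob really does pull $b$, receive $y\sim\nu_b$ and see $k$. So the continuation payoff is $w(x,y,k)$, and the law of $(x,y,k)$ is within $J(e_t^A+e_s^A)$ of $\mu$ in total variation. Alice's mean reward in round $s$ is within $JRe^A_t$ of $\theta_j+\theta_i(\theta_i-\theta_j)$. Her conditional utility from round $s$ is therefore at least
$$(1-\beta)\big(\theta_j+\theta_i(\theta_i-\theta_j)-\theta_b\big)+\beta\bar w-2JR\,(e_t^A+e_s^A).\tag{3}$$

**Bob's deviation.** He pulls $i$ and receives an outcome $z$. He sets $k=i$ with probability $r(z)$, and $k=j$ otherwise. If $i=j=b$, he lets $y=z$. Otherwise he draws $y\sim\hat\nu_s^B$ independently. He then continues as in the definition of $w$.

Alice really does pull $a$, receive $x\sim\nu_a$ and see $i$. The law of $(x,y,k)$ is within $Je^B_s$ of $\mu$. So Alice's conditional utility from round $s$ is at most
$$(1-\beta)(\theta_a-\theta_i)+\beta\bar w+2JR\,e_s^B.\tag{4}$$

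Alice's deviation cannot increase her expected utility. Bob's deviation cannot decrease it, because the game is zero-sum. Hence the expectation of (3) on $E$ is at most that of (4) on $E$. Cancel $\beta\bar w$ and divide by $1-\beta$. ∎

### B.6 Proof of Lemma 4

The sum vanishes for $\gamma\ge1$, so assume $\gamma<1$. Given $\omega$, generate the player's outcomes from an i.i.d. sequence for each arm. Let $d_{k,h}$ be the total variation error of the empirical distribution of the first $h$ entries for arm $k$. Each pair $(k,h)$ supplies $e^u_t$ for at most one $t$. It thus suffices to show that $\sum_{h\ge0}\mathbb E(d_{k,h}-\gamma)^+\le3q/\gamma$ for each $k$.

Let $V_1,V_2,\dots\in\mathbb R^q$ be the centered indicator vectors of the entries. They satisfy $\|V_l\|_2^2\le2$ and $\mathbb E\|V_l\|_2^2\le1$. Expanding the powers gives
$$\mathbb E\Big\|\sum_{l\le h}V_l\Big\|_2^2\le h,\qquad\mathbb E\Big\|\sum_{l\le h}V_l\Big\|_2^4\le2h+3h(h-1)\le3h^2 .$$
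For $h\ge1$ we have $d_{k,h}\le\frac{\sqrt q}{2h}\|\sum_{l\le h}V_l\|_2$. So $\mathbb Ed_{k,h}\le\frac12\sqrt{q/h}$ and $\mathbb Ed_{k,h}^4\le3q^2/(16h^2)$.

Let $h_0=\lceil q/\gamma^2\rceil\le2q/\gamma^2$. Using $(d-\gamma)^+\le\min(d,d^4/\gamma^3)$,
$$\sum_{h\ge0}\mathbb E(d_{k,h}-\gamma)^+\le1+\sqrt{qh_0}+\frac{3q^2}{16\gamma^3h_0}\le\Big(1+\sqrt2+\frac3{16}\Big)\frac q\gamma\le\frac{3q}\gamma .\qquad∎$$

### B.7 Proof of Theorem 4

Let $\rho$ be a bounded random time such that each event $\{t<\rho\}$ is determined by the arms pulled in rounds $0,\dots,t$. Put
$$M_\rho=\sum_{t<\rho}I_t,\qquad H_t=\theta_{A_t}+\theta_{B_t},\qquad\eta_t=e_t^A+e_t^B .$$

For each $t$, apply Lemma 3 six times with $E=\{t<\rho\}$:

- with $s=t+1$, to both orderings of the pair $(A_t,B_t)$;
- with $s=t+2$, to both orderings of $(A_t,A_{t+1})$ and of $(B_t,B_{t+1})$.

In every application, $J\le I'_t:=\max(I_t,I_{t+1})$. The quadratic terms from the two orderings of a pair add up to $(\theta_i-\theta_j)^2$. Summing the six inequalities gives
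$$\mathbb E\big[\mathbf 1_{t<\rho}\,(Z_t+4H_t-4H_{t+2})\big]\le\frac2{1-\beta}\,\mathbb E\big[\mathbf 1_{t<\rho}\,RI'_t\,(2\eta_t+3\eta_{t+1}+4\eta_{t+2})\big].$$

Now sum over $t$. Since $H_t\in[0,2]$, the sum $\sum_{t<\rho}4(H_{t+2}-H_t)$ is at most $16$ on every path. On the right there are $18$ terms of the form $e^u_{t+d}$, counted with multiplicity. For each of them and any $\gamma=\gamma(\omega)>0$,
$$\sum_{t<\rho}I'_t\,e^u_{t+d}\le1+2\gamma M_\rho+\sum_{t\ge0}(e_t^u-\gamma)^+ .$$
Here we bounded the term $t=\rho-1$ by $1$ and used $\sum_{t\le\rho-2}I_t'\le2M_\rho$. With Lemma 4 and $R\le1$, we obtain
$$\mathbb E\sum_{t<\rho}Z_t\le\frac{52}{1-\beta}+\frac{36}{1-\beta}\,\mathbb E\Big[R\Big(2\gamma M_\rho+\frac{3Kq}\gamma\Big)\Big].\tag{5}$$
If $M_\rho\le m$ always, then $\gamma=\sqrt{Kq/m}$ gives
$$\mathbb E\sum_{t<\rho}Z_t\le\frac{232\sqrt{Kqm}}{1-\beta}.\tag{6}$$

**Part (a).** Take $\rho=m=T$ in (6).

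**Part (b).** Let $\rho$ be the minimum of $T$ and the first $t$ with $\sum_{s<t}I_s\ge m$. This choice is allowed because $I_0,\dots,I_{t-1}$ are determined by the pulls through round $t$. We have $M_\rho=\min(m,\sum_{t<T}I_t)$. Combine (1) with (6) and let $T\to\infty$ to get
$$\varepsilon^2m\,\mathbb P(M\ge m,\ \Delta\ge\varepsilon)\le\mathbb E[\Delta^2\min(m,M)]\le\frac{232\sqrt{Kqm}}{1-\beta}.$$

**Part (c).** We may assume $\mathbb E[(R/\Delta)^2]<\infty$, so that almost surely $\Delta>0$ whenever $R>0$. In (5), take $\rho=T$. Let $\gamma=(1-\beta)\Delta^2/(144R)$ if $R>0$, and $\gamma=1$ otherwise.

The term containing $M_\rho$ becomes $\frac12\mathbb E[\Delta^2M_\rho]$. By (1), this is at most half of the left side of (5). Rearranging,
$$\sum_{t<T}\mathbb EZ_t\le\frac{104}{1-\beta}+\frac{31104\,Kq}{(1-\beta)^2}\,\mathbb E\big[(R/\Delta)^2\big].$$
Let $T\to\infty$ and use $R/\Delta\ge1$. ∎
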